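\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}

\title{Dimension-independent rates for Markov random fields\\ on unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the effective dimension of density estimation when the manifold hypothesis and a Markov property hold together. Suppose that a distribution is Markov to a graph and has a positive $\beta$-H\"older density on a compact semialgebraic manifold, possibly with singularities. We show that an estimator that knows neither the graph nor the manifold converges in total variation at rate $n^{-\beta/(2\beta+\kappa)}$. Here $\kappa$ is the largest dimension of a feature that no separator of the graph splits. For every such graph and manifold, a matching lower bound holds on a piece of the manifold. For sequences and trees, $\kappa$ is the largest intrinsic dimension of a clique. For images with $d$ pixels it can be $\sqrt d$, so a manifold can destroy the dimension-independent rate of a Markov random field. However, if distant parts of the image have finite mutual information, then $\kappa$ is at most the intrinsic dimension of a patch of fixed size. This holds even though the density need not factorize over patches of any fixed size.
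\end{abstract}

\section{Introduction}

Two kinds of structure are used to explain why distributions of images, sound and text can be learned from a feasible number of examples. Under the manifold hypothesis, the data occupy a $k$-dimensional subset of $\R^d$, and $k$ replaces $d$ in the rate of convergence. In a Markov random field (MRF) with a positive density, the size $r$ of the largest clique replaces $d$ \citep{vta}. Neither number is satisfactory alone. The dimension $k$ grows with the size of the scene, and $r$ counts every pixel of a patch, however redundant.

\citet{vta} suggest that real data have manifold structure locally and Markov structure globally, and they leave the interaction of the two open. The natural guess is that the benefits compound, so that the effective dimension is the \emph{intrinsic dimension of a patch}. Their method cannot decide this. It starts from the Hammersley--Clifford theorem, which requires a positive density on a product space, and a distribution on a lower-dimensional manifold has no such density.

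We answer the question for every graph and every semialgebraic manifold. The effective dimension is an integer $\kappa$, which equals $r$ when there is no manifold structure and $k$ when there is no Markov structure. A single estimator attains the rate $n^{-\beta/(2\beta+\kappa)}$ without knowing either structure (Theorem~\ref{thm:upper}), and the exponent is sharp (Theorem~\ref{thm:lower}). The natural guess is correct for sequences and trees. It is false for images in general, and it becomes correct, with a somewhat wider patch, once distant regions have finite mutual information (Theorem~\ref{thm:images}).

As in \citet{vta}, ``dimension-independent'' refers to the exponent of $n$. Our constants depend on the graph and the manifold, and our estimator is not computationally efficient.

\section{Background and Related Work}

This section recalls what each assumption gives separately and credits the ideas used later.

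\subsection{Nonparametric Density Estimation}
From $n$ independent samples, a $\beta$-H\"older density on $[0,1]^d$ can be estimated in $L^1$ at rate $n^{-\beta/(2\beta+d)}$, and no faster in the worst case. See \citet{dl} and \citet{tsybakov} for background. Since our distributions are singular, we write $\|P-P'\|_1=2\sup_S|P(S)-P'(S)|$. This is the usual $L^1$ distance when densities exist.

\subsection{Manifold Hypothesis}
There is empirical evidence of low intrinsic dimension both for whole images \citep{pope} and for small patches \citep{carlsson}. Wasserstein rates on unknown smooth manifolds are studied by \citet{divol} and \citet{tangyang}, and for diffusion models by \citet{azangulov}. These rates depend on the dimension $k$ of the whole manifold.

\subsection{Markov Random Fields}
Let $\G$ be a graph on $V=\{1,\dots,d\}$. A \emph{separation} is a partition $(A,S,B)$ of $V$, with empty parts allowed, such that no edge joins $A$ to $B$. Its \emph{sides} are $A\cup S$ and $B\cup S$. A distribution is \emph{Markov to $\G$} if $X_A$ and $X_B$ are conditionally independent given $X_S$ for every separation. This is the global Markov property.

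For positive Lipschitz densities on the cube, \citet{vta} obtain the rate $n^{-1/(4+r)}$ with neural networks and $n^{-1/(2+r)}$ with a tournament, up to logarithms. For Lipschitz densities that may vanish, \citet{vta-res} obtain a rate governed by a larger parameter, the graph resilience. Densities that factorize are treated by \citet{bos}. Diffusion models attain the optimal H\"older rate for them, up to logarithms, without knowing the factorization \citep{kwon,fan}. All of these works assume a Lebesgue density. \citet{bartl} obtain Wasserstein rates for directed models from regularity of the conditional kernels.

On finite state spaces, a Markov field with restricted support need not factorize \citep{moussouris,gms}, even with interactions of long range \citep{cm}. The connection between support and factorization is still being studied \citep{ks}. We know of no earlier result that identifies the effective dimension of an undirected model on a manifold.

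Our proofs borrow from several subjects. The definition of $\kappa$ combines the common information of \citet{gk} with a choice of side for each separation, as in the theory of tree-width \citep{st}. Counting derivatives to measure a space of superpositions goes back at least to \citet{vh}. We use the involutivity theorem of \citet{gabber}, together with the device of \citet{bernstein} of multiplying by a power of a polynomial and counting dimensions. Our arguments for images are modeled on arguments for local quantum codes \citep{bombin,bt,bk}.

\section{Combining the Manifold and Markov Random Field Models}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. We call $M\subset[0,1]^d$ a \emph{semialgebraic manifold} of dimension $k\ge1$ if it is nonempty, compact and semialgebraic, and has local dimension $k$ at every point. Corners, cusps and self-intersections are allowed. For example, the image of a cube under a ReLU network is compact and semialgebraic.

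Let $\vol_M$ be $k$-dimensional Hausdorff measure on $M$, and let $P_{M,f}$ be the probability measure proportional to $e^f\vol_M$. Fix $\beta\ge1$ and write $\|f\|_\beta$ for the H\"older norm on $[0,1]^d$, so that $\beta=1$ is the Lipschitz case. Our model is
\[
 \cP_\beta(M,\G,R)=\{P_{M,f}:\ \|f\|_\beta\le R,\ P_{M,f}\text{ is Markov to }\G\}.
\]
The \emph{intrinsic dimension} of a set $W\subset V$ is the dimension of $\{x_W:x\in M\}$. Let $r_M$ be the largest intrinsic dimension of a clique. Then $r_M\le\min(r,k)$.

We use the power graphs of \citet{vta}. In $L_d^t$, two positions of a sequence are adjacent if they are within distance $t$. In $L^t_{m\times m}$ and $(L^+_{m\times m})^t$, where $t<m$, two pixels are adjacent if they are within distance $t$ in the $\ell^1$ and $\ell^\infty$ metrics respectively. When pixels have several channels, two channels are adjacent if their pixels are equal or adjacent.

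The first obstacle is that $r_M$ can be far too optimistic. Call an $m\times m$ image a \emph{tartan} if, for some $z\in[0,1]^m$,
\[
 x_{ij}=z_i\ \text{ when $i+j$ is even},\qquad x_{ij}=z_j\ \text{ when $i+j$ is odd}.
\]

\begin{prop}\label{prop:tartan}
Let $M$ be the set of tartans, and let $\G$ be $L^t_{m\times m}$ or $(L^+_{m\times m})^t$ with $t\ge2$. Then $r_M\le2(t+1)$, but every distribution on $M$ is Markov to $\G$. For $R>0$, the minimax rate over $\cP_\beta(M,\G,R)$ is $n^{-\beta/(2\beta+\sqrt d)}$.
\end{prop}

The threads of a tartan carry real numbers across the image with infinite precision. The following condition excludes this. It is much weaker than approximate independence of distant pixels.

\begin{defn}
Given $t$, a distribution of images has \emph{gap $g$} if the following holds for every band $W$ of $t+1$ consecutive columns: the mutual information between $X_W$ and the pixels more than $g$ columns away from $W$ is finite.
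\end{defn}

The second obstacle is that a gap does not restore the Hammersley--Clifford theorem, even if cliques are replaced by much larger patches.

\begin{prop}\label{prop:nofactor}
Let $t=1$ and $m\ge4$, and let each pixel have $12$ channels. There are a convex polytope $M$ and a polynomial $f$ such that $P_{M,f}$ is Markov to $L^+_{m\times m}$ and has gap $2$, but $e^f$ is not, on $M$, a product of functions of $(m-3)\times(m-3)$ patches.
\end{prop}

\section{MRF-Based Density Estimation on Manifolds}

We now define the effective dimension, state the upper bound, evaluate it for the standard graphs, and give the lower bound. All proofs are in the appendices.

\subsection{Indivisible features}

Let $M^\circ$ be the set of points near which $M$ is an analytic submanifold and every coordinate projection $x\mapsto x_W$ has constant rank. This set is open and dense in $M$ and has full volume.

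\begin{defn}\label{def:kappa}
An \emph{indivisible feature} of dimension $j$ is a smooth map $F:U\to\R^j$ of rank $j$, defined on a nonempty open set $U\subset M^\circ$, with the following property. For every separation $(A,S,B)$, the whole vector $F(x)$ is a function of $x_{A\cup S}$ on $U$, or it is a function of $x_{B\cup S}$ on $U$. We write $\kappa(M,\G)$ for the largest dimension of an indivisible feature.
\end{defn}

A clique lies within one side of every separation, so $1\le r_M\le\kappa\le k$. Two extreme cases are familiar.

\begin{lemma}\label{lem:extreme}
If $\G$ is complete then $\kappa=k$. If $k=d$ then $\kappa=r$.
\end{lemma}

Between these cases, the same quantity may be readable from many different sets of coordinates. An indivisible feature then need not be located anywhere in the graph. The vector $z$ of a tartan is an example.

\subsection{Main result}

\begin{thm}\label{thm:upper}
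Fix $d$ and $\beta\ge1$. There is an estimator $\widehat P_n$, depending only on $d$, $\beta$ and $n$ i.i.d.\ samples, with the following property. For every graph $\G$, semialgebraic manifold $M$ and $R>0$, there is a constant $C$ such that, for all $n$ and all $P\in\cP_\beta(M,\G,R)$,
\[
 \E\|\widehat P_n-P\|_1\le C\,n^{-\beta/(2\beta+\kappa)},\qquad \kappa=\kappa(M,\G).
\]
\end{thm}

For $M=[0,1]^d$ and $\beta=1$, this is the rate $n^{-1/(2+r)}$ of \citet{vta} without logarithmic factors.

In place of a factorization, the proof uses differential equations. Each separation imposes linear equations of second order on $f$. We show that at a generic point they leave only $O(N^\kappa)$ derivatives of order at most $N$ formally free. We then convert this local count into a global one: in each of finitely many charts, suitably weighted moments of $f$ of degree at most $N$ lie in a space of dimension $O(N^\kappa)$. These moments determine $f$ up to an error $O(N^{-\beta})$, even at singular points. This gives the metric entropy of a class of functions of $\kappa$ variables, and a minimum distance estimator completes the proof.

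\subsection{Consequences of the Main Result}

Throughout this section we assume that $\cP_\beta(M,\G,R)$ is nonempty.

\paragraph{Images}
Under a gap condition, the two kinds of structure compound.

\begin{thm}[Dimension-independent rates]\label{thm:images}
Let $\G$ be $L^t_{m\times m}$ or $(L^+_{m\times m})^t$, with any number of channels. Suppose that some member of $\cP_\beta(M,\G,R)$ has gap $g$. Let $s$ be the largest intrinsic dimension of a patch with $t+1$ rows and at most $t+1+2g$ columns. Then $\kappa\le s$. Hence, uniformly over $\cP_\beta(M,\G,R)$,
\[
 \E\|\widehat P_n-P\|_1=O\big(n^{-\beta/(2\beta+s)}\big).
\]
\end{thm}

For example, divide the image into $b\times b$ blocks, and let each block be a polynomial embedding of a latent code in $[0,1]^2$. Let the codes form a smooth positive MRF on the grid of blocks. The image is Markov to $(L^+_{m\times m})^t$ with $t=2b-1$, and it has gap $b-1$. The separate effective dimensions are $r=4b^2$ and $k=2d/b^2$, and both can be arbitrarily large. The patch in Theorem~\ref{thm:images} meets at most $15$ blocks, so $\kappa\le30$. The theorem itself needs no such latent description, and it also covers the distribution in Proposition~\ref{prop:nofactor}.

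Some dependence on $g$ is necessary. For $t\ge2$, a tiling by independent $(g+1)\times(g+1)$ tartans has gap $g$ and $\kappa\ge g+1$.

\paragraph{Sequences}
Here no gap condition is needed. Recall that a graph is \emph{chordal} if it has no induced cycle of length at least four.

\begin{thm}\label{thm:chordal}
For every tree decomposition of $\G$, the number $\kappa$ is at most the largest intrinsic dimension of a bag. In particular, $\kappa=r_M$ if $\G$ is chordal. Conversely, for every nonchordal $\G$ there is a convex $M$, whose uniform distribution is Markov to $\G$, with $\kappa>r_M$.
\end{thm}

The graph $L_d^t$ is chordal. The effective dimension of a sequence is therefore exactly the largest intrinsic dimension of a window of $t+1$ consecutive entries. The same holds when each entry is a vector, such as a word embedding or a video frame.

\paragraph{Hierarchical models}
Consider a tree with a vector at each node, and join two coordinates if their nodes are equal or adjacent. This graph is chordal. The effective dimension is the largest intrinsic dimension of a parent and child taken together, whatever the lengths of the vectors.

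\subsection{Optimality of the Rate}

\begin{thm}\label{thm:lower}
Suppose that $\cP_\beta(M,\G,R')$ is nonempty for some $R'<R$, and put $\kappa=\kappa(M,\G)$. There is an open axis-parallel box $Q$ such that $M'=\overline{M\cap Q}$ is a semialgebraic manifold with $\kappa(M',\G)=\kappa$ and, for some $c>0$ and all $n$,
\[
 \inf_{\widetilde P_n}\ \sup_{P\in\cP_\beta(M',\G,R)}\E\|\widetilde P_n-P\|_1\ge c\,n^{-\beta/(2\beta+\kappa)}.
\]
The infimum includes estimators that know $M'$ and $\G$. One can take $M'=M$ if $M$ is convex or if $\kappa=r_M$, and in particular if $\G$ is chordal.
\end{thm}

The minimax rate on $M'$ is thus exactly $n^{-\beta/(2\beta+\kappa)}$. The box appears because a feature defined on one part of a curved manifold need not extend to the rest. Outside the stated cases, we do not claim the lower bound on all of $M$.

\section{Conclusion}

When manifold and Markov structure hold together, the rate of estimation is governed by the features that no separator splits. For sequences and trees, their dimension is the intrinsic dimension of a clique. For images it can grow with the image, but finite mutual information between distant regions bounds it by the intrinsic dimension of a patch. This gives a precise form of the combined picture proposed by \citet{vta}.

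We leave three questions open. The first is whether an efficient estimator attains these rates. The second is what happens on smooth manifolds that are not semialgebraic. The third is whether Theorem~\ref{thm:images} has an analogue on three-dimensional grids. Our proof uses the fact that two bands in the plane cross in a bounded set.

\appendix

\section{Notation and Preliminaries}

Put $\ell=\lceil\beta\rceil-1$. The norm $\|\cdot\|_\beta$ is the sum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-H\"older constants of the derivatives of order $\ell$. Differential equations hold in the sense of distributions. Constants $c,C$ may change from line to line.

We use the basic dimension theory and stratification of semialgebraic sets \citep{bcr}. In particular, $M\setminus M^\circ$ lies in a semialgebraic set of dimension less than $k$. For $x\in M^\circ$ and $W\subset V$, let
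\[
 U_W=\operatorname{span}\{dx_i|_{T_xM}:i\in W\}\subset T_x^*M .
\]
The intrinsic dimension of $W$ is the maximum of $\dim U_W$ over $M^\circ$.

We also use a standard fact, which we call \emph{tilting}. Conditional independence of $X_A$ and $X_B$ given $X_S$ is preserved when the law is multiplied by a density of the form $h_1(x_{A\cup S})h_2(x_{B\cup S})$. In particular, conditioning on an axis-parallel box preserves the Markov property.

\subsection{Preliminary Results}

\begin{thm}[Yomdin--Gromov lemma; \citealp{gromov,burguet}]\label{thm:yg}
Let $M\subset[0,1]^d$ be compact and semialgebraic of dimension $k$, and let $j\ge1$. Then $M$ is the union of the images of finitely many continuous semialgebraic maps $\varphi:[0,1]^k\to M$. On $(0,1)^k$, these maps are analytic and have bounded derivatives up to order $j$.
\end{thm}

We take $j=\lceil\beta\rceil$ and keep only the maps of generic rank $k$, which we call \emph{charts}. For a semialgebraic manifold the union of their images is closed and dense, so it is still all of $M$.

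\begin{thm}[\citealp{gabber}]\label{thm:gabber}
Let $\cD$ be a ring filtered by the nonnegative integers, such that $\operatorname{gr}\cD$ is a commutative Noetherian $\mathbb Q$-algebra. For every left ideal $I$, the radical of $\operatorname{gr}I$ is closed under the Poisson bracket induced by the commutator.
\end{thm}

Every minimal prime $\mathfrak p$ over $\operatorname{gr}I$ is then closed under the bracket as well. To see this, take $c\notin\mathfrak p$ lying in all the other minimal primes. For $a,b\in\mathfrak p$, both $ca$ and $cb$ lie in the radical, and $\{ca,cb\}\equiv c^2\{a,b\}$ modulo $\mathfrak p$.

\begin{thm}[\citealp{warren,pr}]\label{thm:warren}
A family of at most $J$ polynomials of degree at most $J$ in $j$ real variables takes at most $C_jJ^{2j}$ sign patterns, with signs in $\{-,0,+\}$.
\end{thm}

\begin{thm}[\citealp{yatracos}; \citealp{dl}, Chapter 6]\label{thm:yat}
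Let $\mathcal Q$ be a family of distributions with densities relative to a common measure. Let $\mathcal S$ consist of the sets on which one of these densities exceeds another. Let $P_n$ be the empirical measure of a sample from any distribution $P$. If $\widehat P$ minimizes $\sup_{S\in\mathcal S}|P'(S)-P_n(S)|$ over $P'\in\mathcal Q$ to within $1/n$, then
\[
 \|\widehat P-P\|_1\le3\inf_{P'\in\mathcal Q}\|P'-P\|_1+4\sup_{S\in\mathcal S}|P_n(S)-P(S)|+3/n .
\]
\end{thm}

This inequality is deterministic. It uses only the triangle inequality and Scheff\'e's identity for pairs in $\mathcal Q$, so the common measure may be Hausdorff measure. Expectations involving $\widehat P$ may be read as outer expectations.

The next lemma describes the Markov property near a point of $M^\circ$.

\begin{lemma}\label{lem:local}
Let $f$ be continuous, let $P_{M,f}$ be Markov to $\G$, let $x\in M^\circ$, and let $(A,S,B)$ be a separation. Choose $S'\subset S$, $A'\subset A$ and $B'\subset B$ so that $S'$, $A'\cup S'$ and $B'\cup S'$ index bases of $U_S$, $U_{A\cup S}$ and $U_{B\cup S}$.
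\begin{enumerate}
\item[(a)] The variables $y=(x_{S'},x_{A'},x_{B'})$ are coordinates on $M$ near $x$. In particular, $U_{A\cup S}\cap U_{B\cup S}=U_S$.
\item[(b)] Write $\vol_M=J\,dy$. Then $\partial_{y_i}\partial_{y_j}(f+\log J)=0$ near $x$, for all $i\in A'$ and $j\in B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a small box around $x$. By the constant rank theorem, $X_S$ is now a function of $X_{S'}$. Hence $X_{A'}$ and $X_{B'}$ are conditionally independent given $X_{S'}$. The pairs $(X_{S'},X_{A'})$ and $(X_{S'},X_{B'})$ are images of $X$ under submersions, so they have Lebesgue densities. The triple therefore has the Lebesgue density $p(y_{S'},y_{A'})\,p(y_{B'}\mid y_{S'})$. It takes values in a smooth image of a $k$-manifold, so it has at most $k$ entries. Their differentials span $T_x^*M$, which proves (a).

Shrink the box so that $y$ is injective on its intersection with $M$. Near $y(x)$, the density of the triple is proportional to $e^fJ$. Thus $f+\log J$ is almost everywhere the sum of a function of $(y_{S'},y_{A'})$ and a function of $(y_{S'},y_{B'})$. Its mixed differences in $y_i$ and $y_j$ vanish almost everywhere, and hence everywhere by continuity. This proves (b).
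\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Assume that $\cP_\beta(M,\G,R)$ is nonempty. We write $z$ for the variable in $[0,1]^k$. A statement holds \emph{generically} if it holds on $(0,1)^k$ outside the zero set of some nonzero polynomial.

\subsection{Counting Derivatives}

Let $\cD$ be the ring of linear differential operators with coefficients in the field $\R(z)$ of rational functions. We say that a family $\cU$ of continuous functions on $[0,1]^k$ has \emph{growth $\kappa$} if there is a left ideal $I\subset\cD$ such that:
\begin{enumerate}
\item[(i)] the classes of $\partial^\alpha$, $|\alpha|\le N$, span a subspace of $\cD/I$ of dimension $O(N^\kappa)$ over $\R(z)$;
\item[(ii)] each $T\in I$ satisfies $Tu=0$ generically for all $u\in\cU$, with an exceptional set that does not depend on $u$.
\end{enumerate}

\begin{lemma}\label{lem:growth}
Let $\varphi$ be a chart and $\kappa=\kappa(M,\G)$. The family $\{f\circ\varphi:\|f\|_\beta\le R,\ P_{M,f}\text{ is Markov to }\G\}$ has growth $\kappa$. So does each singleton $\{\varphi_i\}$, $i\in V$.
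\end{lemma}

\begin{proof}
Let $K$ be the field generated over $\R(z)$ by the analytic functions $\varphi_1,\dots,\varphi_d$. These functions are algebraic, so $K$ is a finite extension of $\R(z)$ and is closed under differentiation. Its nonzero elements are generically analytic and nonvanishing. For $\{\varphi_i\}$ take $I=\{T:T\varphi_i=0\}$. Then $\cD/I$ embeds in $K$ and has finite dimension.

\emph{The equations.} Generically, $\varphi$ is a local diffeomorphism into $M^\circ$. For each separation, linear algebra over $K$ gives sets $S',A',B'$ that satisfy the hypothesis of Lemma~\ref{lem:local} generically. Let $v_i$ be the vector field $\partial_{y_i}$, written in the variable $z$. Its coefficients are entries of an inverse Jacobian matrix, so they lie in $K$. Also $J^2$ is a ratio of determinants over $K$, so the derivatives of $\log J$ lie in $K$. By Lemma~\ref{lem:local}, every $u=f\circ\varphi$ in the family satisfies
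\begin{equation}\label{eq:pde}
 v_iv_ju+v_iv_j\log J=0\qquad(i\in A',\ j\in B')
\end{equation}
generically, with an exceptional set independent of $u$.

Let $\cD_K$ be the ring of differential operators over $K$, filtered by order, so that $\operatorname{gr}\cD_K=K[\xi_1,\dots,\xi_k]$. Let $I_K$ be the left ideal generated by the operators $v_iv_j$ from all separations.

\emph{The dimension.} Let $\mathfrak p$ be a minimal prime over $\operatorname{gr}I_K$. Let $\mathfrak g$ be the $K$-space of vector fields whose symbols lie in $\mathfrak p$, and put $\rho=\dim_K\mathfrak g$. Since $\mathfrak p$ contains $\rho$ independent linear forms, $K[\xi]/\mathfrak p$ has Krull dimension at most $k-\rho$.

For a given separation, $\mathfrak p$ contains the product of the symbols of $v_i$ and $v_j$ for all $i\in A'$ and $j\in B'$. As $\mathfrak p$ is prime, $\mathfrak g$ contains every $v_i$ with $i\in A'$, or it contains every $v_j$ with $j\in B'$. By Theorem~\ref{thm:gabber}, $\mathfrak g$ is closed under Lie brackets. Near a generic point it is therefore an involutive distribution of rank $\rho$. The Frobenius theorem gives a local map $F$ into $\R^{k-\rho}$, of full rank, that is constant along this distribution.

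If $F$ is killed by every $v_i$ with $i\in A'$, then it is locally a function of $(y_{S'},y_{B'})$, and hence of $x_{B\cup S}$. The other case is symmetric. There are finitely many separations, so $F$ defines an indivisible feature on a small open set. Thus $k-\rho\le\kappa$.

It follows that $K[\xi]/\operatorname{gr}I_K$ has Krull dimension at most $\kappa$. By the theory of Hilbert polynomials, the operators of order at most $N$ span a subspace of $\cD_K/I_K$ of dimension $O(N^\kappa)$ over $K$.

\emph{The constant terms.} Let $\mathcal L$ be the $\cD_K$-submodule of $\cD_K\oplus K$ generated by the pairs $(v_iv_j,\,v_iv_j\log J)$. By \eqref{eq:pde}, every $(T,c)\in\mathcal L$ satisfies $Tu+c=0$ generically. Hence $I=\{T\in\cD:(T,0)\in\mathcal L\}$ satisfies (ii). The space $\cD/I$ embeds in $(\cD_K\oplus K)/\mathcal L$. The latter maps onto $\cD_K/I_K$ with a kernel of dimension at most one over $K$. Since $[K:\R(z)]$ is finite, (i) follows.
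\end{proof}

\subsection{Counting Moments}

Let $\cW$ be the ring of differential operators with polynomial coefficients, and let $\cW_{\le N}$ consist of those of total degree at most $N$ in $(z,\partial)$. The associated graded ring is a polynomial ring. Hence $\cW$ is left Noetherian, and so is $\cW[\lambda]$ for a central variable $\lambda$. We write $H^*$ for the formal adjoint of $H\in\cW$.

For a finite list $(T_j)$ in $\cW$, consider the linear functionals on $\R[z]$ that vanish on $T_j(\R[z]_{\le3N})$ for every $j$. Let $E_N$ be the space of their restrictions to $\R[z]_{\le N}$.

\begin{lemma}\label{lem:moments}
If $\cU$ has growth $\kappa$, then there are a nonzero polynomial $w$, nonnegative on $\R^k$, and a finite list $(T_j)$ in $\cW$, such that $\dim E_N=O(N^\kappa)$ and
\begin{equation}\label{eq:mom}
 \int_{[0,1]^k}u\,w\,T_jq\,dz=0\qquad\text{for all }u\in\cU,\ q\in\R[z]\text{ and }j.
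\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the given ideal and $e$ the class of $1$ in $\cD/I$. Extend each $u\in\cU$ by zero to $\R^k$.

\emph{Step 1: a common denominator.} Order multi-indices by degree and then lexicographically. Let $\Delta$ be the set of those that are not the leading exponent of an element of $I$. The classes $\partial^\alpha e$ with $\alpha\in\Delta$ are independent over $\R(z)$, so $O(N^\kappa)$ of them have $|\alpha|\le N$. By Dickson's lemma, there are finitely many operators
\[
 Y_i=\partial^{\gamma_i}-\sum_{\delta\prec\gamma_i}c_{i\delta}\,\partial^\delta\in I
\]
such that every $\alpha\notin\Delta$ has the form $\gamma_i+\eta$ for a multi-index $\eta$. Choose a vector $\nu$ of positive integers with $\nu\cdot\delta<\nu\cdot\gamma_i$ whenever $\delta\prec\gamma_i$. For instance, take $\nu_j=C^{k+1}+C^{k-j}$ with $C$ a large integer.

Choose a nonzero polynomial $b\ge0$ such that every $bc_{i\delta}$ is a polynomial, and such that $b$ vanishes on the boundary of the cube and on the exceptional sets of the $Y_i$. Then $Y_iu=0$ on the set $\{b\ne0\}\subset\R^k$.

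Let $\cR_j=\{q/b^j:\deg q\le cj\}$, where the integer $c>\deg b$ is so large that every $c_{i\delta}$ lies in $\cR_1$. Then $\cR_i\cR_j\subset\cR_{i+j}$, and each of $\cR_j$, $z_i\cR_j$ and $\partial_i\cR_j$ lies in $\cR_{j+1}$. Define the real vector space
\[
 \cF_N=\sum_{j+\nu\cdot\alpha\le N}\cR_j\,\partial^\alpha e .
\]
For $\alpha=\gamma_i+\eta$, the Leibniz rule gives
\begin{equation}\label{eq:rewrite}
 \partial^\alpha=\partial^\eta Y_i+\sum_{\delta\prec\gamma_i}\ \sum_{\eta'\le\eta}\binom{\eta}{\eta'}(\partial^{\eta'}c_{i\delta})\,\partial^{\delta+\eta-\eta'} .
\end{equation}
Here $\partial^{\eta'}c_{i\delta}\in\cR_{1+|\eta'|}$ and $1+|\eta'|+\nu\cdot(\delta+\eta-\eta')\le\nu\cdot\alpha$. By induction on $\nu\cdot\alpha$, the terms with $\alpha\in\Delta$ already span $\cF_N$. Therefore
\[
 \dim_\R\cF_N=O(N^{k+\kappa}).
\]

Now let $T\in I$ have coefficients in $\R[z,1/b]$. Repeated use of \eqref{eq:rewrite} writes $T$ as $\sum_iZ_iY_i$ plus a remainder, where the operators $Z_i$ have coefficients in $\R[z,1/b]$ and the remainder involves only $\partial^\alpha$ with $\alpha\in\Delta$. The remainder lies in $I$, so it is zero. Hence $Tu=0$ on $\{b\ne0\}$.

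\emph{Step 2: equations valid everywhere.} For $H\in\cW[\lambda]$, let $H^\sharp=b^{-\lambda}Hb^\lambda\in\cD[\lambda]$. This is the ring homomorphism that replaces $\partial_i$ by $\partial_i+\lambda(\partial_ib)/b$. The left ideal $\mathcal J=\{H:H^\sharp\in I[\lambda]\}$ has finitely many generators $H_j(\lambda)$. Choose an integer $\lambda_0$ larger than all their orders, and put $w=b^{\lambda_0}$. By Step 1,
\[
 H_j(\lambda_0)(wu)=w\,H_j^\sharp(\lambda_0)u=0\qquad\text{on }\{b\ne0\}.
\]
Let $\psi$ be a test function on $\R^k$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. For $0<\epsilon<1$,
\[
 \langle H_j(\lambda_0)(wu),\psi\rangle=\int wu\;H_j(\lambda_0)^*\big(\chi(b/\epsilon)\psi\big)\,dz=O\big(\epsilon^{\lambda_0}\epsilon^{-(\lambda_0-1)}\big).
\]
Let $\epsilon\to0$. We conclude that the left ideal $I'=\sum_j\cW H_j(\lambda_0)$ kills $wu$ on all of $\R^k$.

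Let $h(N)$ be the dimension of the image of $\cW_{\le N}$ in $\cW/I'$. We claim that
\begin{equation}\label{eq:h}
 h(N)=O(N^{k+\kappa}).
\end{equation}
The map $H\mapsto H^\sharp e$ embeds $\cE=\cW[\lambda]/\mathcal J$ in $(\cD/I)[\lambda]$, so multiplication by $\lambda-\lambda_0$ is injective on $\cE$. Let $\cE_N$ be the image in $\cE$ of the operators of total degree at most $N$ in $(z,\partial,\lambda)$. Each of $z_i$, $\partial_i$ and $(\partial_ib)/b$ maps $\cF_N$ into $\cF_{N+C}$. Thus $\cE_N$ embeds in $\sum_{j\le N}\lambda^j\cF_{CN}$ and has dimension $O(N^{k+\kappa+1})$.

Setting $\lambda=\lambda_0$ maps $\cE_N$ onto a space of dimension $h(N)$ and kills $(\lambda-\lambda_0)\cE_{N-1}$. So $h(N)\le\dim\cE_N-\dim\cE_{N-1}$. Since $h$ is nondecreasing, $Nh(N)\le\dim\cE_{2N}$, which proves \eqref{eq:h}.

\emph{Step 3: the moments.} Choose finitely many $H_j'\in I'$ whose top-degree parts generate $\operatorname{gr}I'$, and put $T_j=(H_j')^*$. The function $wu$ has compact support and $H_j'(wu)=0$, which gives \eqref{eq:mom}. Every $H\in I'\cap\cW_{\le2N}$ equals $\sum_jZ_jH_j'$ with $Z_j\in\cW_{\le2N}$. Hence
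\begin{equation}\label{eq:adj}
 H^*q\in\sum_jT_j(\R[z]_{\le3N})\qquad\text{whenever }\deg q\le N.
\end{equation}

Let $\mu_1,\dots,\mu_p$ be functionals as in the definition of $E_N$ whose restrictions form a basis of $E_N$. Choose $q_1,\dots,q_p\in\R[z]_{\le N}$ with $\mu_l(q_i)=\mathbf 1\{l=i\}$. Given polynomials $a_1,\dots,a_p$ of degree at most $N$, not all zero, put
\[
 H=\sum_ia_i(-\partial)\circ q_i\in\cW_{\le2N},\qquad\text{so that}\qquad H^*=\sum_iq_i\,a_i(\partial).
\]
Let $\gamma$ have the least degree among the exponents that occur in any $a_i$, and suppose that it occurs in $a_l$. For each $i$, the polynomial $a_i(\partial)z^\gamma$ is the constant $\gamma!\,a_{i,\gamma}$, where $a_{i,\gamma}$ is the corresponding coefficient of $a_i$. Thus $\mu_l(H^*z^\gamma)=\gamma!\,a_{l,\gamma}\ne0$, and \eqref{eq:adj} shows that $H\notin I'$.

The linear map $(a_i)\mapsto H+I'$ is therefore injective, so $p\binom{N+k}{k}\le h(2N)$. By \eqref{eq:h}, $p=O(N^\kappa)$.
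\end{proof}

\subsection{Metric Entropy}

The manifold is unknown, so we need a bound that covers all equations of a given complexity at once. Fix positive integers $k,\kappa,D$. A \emph{system} is a tuple $\theta=(w,T_1,\dots,T_D)$ such that $w\ge0$ is a nonzero polynomial of degree at most $D$, each $T_j$ lies in $\cW_{\le D}$, and $\dim E_N\le DN^\kappa$ for all $N\ge1$. Systems form a subset of a Euclidean space of fixed dimension. Let $\cU(k,\kappa,D)$ be the set of functions $u$ on $[0,1]^k$ with $\|u\|_\beta\le D$ that satisfy \eqref{eq:mom} for some system.

\begin{lemma}\label{lem:entropy}
For $0<\epsilon\le1$, the set $\cU(k,\kappa,D)$ can be partitioned into at most $\exp(C\epsilon^{-\kappa/\beta})$ sets of diameter at most $\epsilon$ in the sup norm. The constant $C$ depends only on $k,\kappa,D,\beta$.
\end{lemma}

\begin{proof}
Let $N\ge3$ be a power of $3$.

\emph{Step 1: reconstruction from moments.} Fix an integer $a$ with $2a>2\beta+D+k$, and put
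\[
 \Phi_N(z)=\prod_{i=1}^k\left(\frac{\sin(N\arcsin z_i)}{Nz_i}\right)^{2a}.
\]
As $N$ is odd, this is a polynomial of degree at most $2akN$. On $[-1,1]^k$ it satisfies $0\le\Phi_N\le\min\{1,(N|z|_\infty)^{-2a}\}$, and $\Phi_N\ge c$ when $|z|_\infty\le1/N$.

Let $u$ belong to the class, with system $\theta$, and let $z_0\in[0,1]^k$. Let $\pi$ be the polynomial of degree at most $\ell$ that minimizes
\[
 \int_{[0,1]^k}(u-\pi)^2\,\Phi_N(z-z_0)\,w(z)\,dz ,
\]
and put $\widetilde u(z_0)=\pi(z_0)$. We claim that
\begin{equation}\label{eq:recon}
 |\widetilde u(z_0)-u(z_0)|\le CN^{-\beta},
\end{equation}
uniformly in $u$, $\theta$ and $z_0$, including at the zeros of $w$.

Substitute $z=z_0+\zeta/N$, and scale $w$ so that its maximum over $\zeta\in[-1,1]^k$ is $1$. This scaling does not change $\pi$. Equivalence of norms on polynomials gives $w\le C(1+|\zeta|)^D$. The domain of integration contains a unit cube $Q_0$ with a corner at $\zeta=0$. The normalized weights lie in a compact set of nonzero nonnegative polynomials. Hence $\int_{Q_0}q^2w\,d\zeta\ge c\,q(0)^2$ for every polynomial $q(\zeta)$ of degree at most $\ell$.

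Let $\tau$ be the Taylor polynomial of $u$ at $z_0$ of degree $\ell$. Then $\pi-\tau$ is the weighted orthogonal projection of $u-\tau$, so
\[
 c\,|\pi(z_0)-u(z_0)|^2\le\int(u-\tau)^2\Phi_Nw\,d\zeta
 \le CN^{-2\beta}\int_{\R^k}(1+|\zeta|)^{2\beta+D-2a}\,d\zeta .
\]
The last integral is finite, which proves \eqref{eq:recon}.

Choose a grid $\Gamma\subset[0,1]^k$ with $N^{O(1)}$ points, so fine that each function in the class changes by at most $N^{-\beta}$ between any point and its nearest grid point. Put $N'=2akN+\ell$. By the normal equations, $\widetilde u|_\Gamma$ is a linear function of the moments $\int uwz^\alpha\,dz$ with $|\alpha|\le N'$. The coefficients of this linear function are rational in $\theta$ and have bounded degree. By \eqref{eq:mom}, the vector of moments lies in $E_{N'}$. Thus $\widetilde u|_\Gamma$ lies in the image $Z_\theta\subset\R^\Gamma$ of $E_{N'}$, a subspace of dimension at most $CN^\kappa$.

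\emph{Step 2: few subspaces suffice.} If a real matrix $Y$ has nullity $j$, write $\det(\lambda+Y^\top Y)=\lambda^jq(\lambda)$. The orthogonal projector onto $\ker Y$ is then $q(-Y^\top Y)/q(0)$. Applying this to $Y^\top$ also gives the projector onto the range of $Y$.

The space $E_{N'}$ is a coordinate projection of the kernel of a matrix of size $N^{O(1)}$ whose entries are linear in $\theta$. Apply the formula first to this kernel and then to its image $Z_\theta$. Once the two ranks involved are fixed, the orthogonal projector $\Pi_\theta$ onto $Z_\theta$ has entries that are rational in $\theta$, of degree $N^{O(1)}$, with nonvanishing denominators. There are $N^{O(1)}$ choices of the ranks.

The entries of $\Pi_\theta$ lie in $[-1,1]$. Compare each of them with all multiples of $N^{-\beta}/|\Gamma|$ in this interval. By Theorem~\ref{thm:warren}, the systems fall into $N^{O(1)}$ groups within which every entry varies by at most $N^{-\beta}/|\Gamma|$. If $\theta'$ is a fixed representative of the group of $\theta$, then $\Pi_{\theta'}\widetilde u|_\Gamma$ is within $CN^{-\beta}$ of $\Pi_\theta\widetilde u|_\Gamma=\widetilde u|_\Gamma$ in the maximum norm.

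We have thus found $N^{O(1)}$ subspaces of $\R^\Gamma$, each of dimension at most $CN^\kappa$, such that every $u|_\Gamma$ is within $C_0N^{-\beta}$ of one of them.

\emph{Step 3: refinement.} Put $C_1=2C_0+3+2D$. The whole class has diameter at most $C_1$. Take any subset of diameter at most $C_1(N/3)^{-\beta}$, and split it according to the approximating subspace. Within one subspace, the approximants form a set of diameter $O(N^{-\beta})$. By the volume bound, they split into $\exp(O(N^\kappa))$ sets of diameter at most $N^{-\beta}$. The corresponding sets of functions have diameter at most $(2C_0+3)N^{-\beta}\le C_1N^{-\beta}$.

Iterate over $N=3,9,27,\dots$ until $C_1N^{-\beta}\le\epsilon$. The logarithm of the number of parts is bounded by a geometric sum of order $\epsilon^{-\kappa/\beta}$.
\end{proof}

\subsection{The Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Say that a semialgebraic set has \emph{complexity} at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. Let $\mathcal A(k,\kappa,D)$ be the set of pairs $(M,f)$ such that:
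\begin{itemize}
\item $M$ is a semialgebraic manifold of dimension $k$ and complexity at most $D$, and $\|f\|_\beta\le D$;
\item $M$ is covered by the images of $D$ maps $\varphi:[0,1]^k\to M$ for which $\varphi_1,\dots,\varphi_d$ and $f\circ\varphi$ all lie in $\cU(k,\kappa,D)$.
\end{itemize}
For a chart $\varphi$, the chain rule bounds $\|f\circ\varphi\|_\beta$ by a constant times $\|f\|_\beta$. By Theorem~\ref{thm:yg} and Lemmas~\ref{lem:growth} and~\ref{lem:moments}, there is therefore one $D=D(M,\G,R,\beta)$ such that every member of $\cP_\beta(M,\G,R)$ comes from a pair in $\mathcal A(k,\kappa(M,\G),D)$.

Fix a triple $(k,\kappa,D)$ for which $\mathcal A(k,\kappa,D)$ is nonempty, and put $\epsilon=n^{-\beta/(2\beta+\kappa)}$. Choose covering maps for each pair. Classify the pairs by the parts of the partition in Lemma~\ref{lem:entropy} that contain their $D(d+1)$ functions. Choose a representative $(M',f')$ of each class, and let $\cN$ be the set of the functions $f'$. Then $\log|\cN|\le C\epsilon^{-\kappa/\beta}$.

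Suppose that $(M,f)$ is represented by $(M',f')$, and let $x=\varphi(z)\in M$. If $\varphi'$ is the corresponding map for $M'$, then
\[
 |f(x)-f'(x)|\le|f(\varphi(z))-f'(\varphi'(z))|+|f'(\varphi'(z))-f'(\varphi(z))|\le C\epsilon,
\]
because $f'$ is Lipschitz on $[0,1]^d$. Hence $\|P_{M,f}-P_{M,f'}\|_1\le C\epsilon$. Note that both of these distributions live on $M$.

Let $\mathcal Q$ consist of all $P_{M_1,f_1}$ such that $f_1\in\cN$ and $M_1$ is any semialgebraic manifold of dimension $k$ and complexity at most $D$. These distributions have densities relative to $k$-dimensional Hausdorff measure. The sets in Theorem~\ref{thm:yat} have the form
\[
 (M_1\setminus M_2)\cup\big(M_1\cap\{f_1-f_2>c\}\big),\qquad c\in\R.
\]
For fixed $f_1,f_2$, the sets $\{f_1-f_2>c\}$ are nested. Sets of complexity at most $D$ form a VC class. So for each of the $|\cN|^2$ pairs $(f_1,f_2)$, the displayed sets have VC dimension bounded in terms of $d$ and $D$.

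For each pair, the uniform deviation of the empirical measure has mean at most $C/\sqrt n$. By the bounded differences inequality, it is sub-Gaussian about its mean at scale $1/\sqrt n$ \citep[Chapters 2--4]{dl}. Taking the maximum over the pairs gives
\[
 \E\sup_{S\in\mathcal S}|P_n(S)-P(S)|\le C\sqrt{\frac{1+\log|\cN|}{n}}\le C\epsilon .
\]
By Theorem~\ref{thm:yat}, the minimum distance estimator over $\mathcal Q$ has risk at most $C\epsilon$ for every pair in $\mathcal A(k,\kappa,D)$.

Finally, compute this estimator on the first half of the sample for every such triple with $k,\kappa\le d$ and $D\le n$. Select among these at most $d^2n$ candidates by applying Theorem~\ref{thm:yat} to the second half. By Hoeffding's inequality, the resulting risk is at most three times that of any one candidate, plus $C\sqrt{\log(dn)/n}$. This extra term is of smaller order, since $\kappa\ge1$. The correct triple is included for all large $n$, and the remaining values of $n$ are absorbed in the constant.
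\end{proof}

\section{Graph Proofs}

Take an indivisible feature $F$ of dimension $\kappa$ and a point $x$ of its domain. Let $E\subset T_x^*M$ be the span of $dF_1,\dots,dF_\kappa$. If $F$ is a function of $x_W$, then it is constant on the fibers of a map of constant rank, so $E\subset U_W$. Thus $\dim E=\kappa$, and for every separation
\begin{equation}\label{eq:side}
 E\subset U_{A\cup S}\quad\text{or}\quad E\subset U_{B\cup S}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:extreme}]
In a complete graph, one side of every separation is $V$. Any system of local coordinates is then indivisible.

If $k=d$, the forms $dx_i$ are independent. Let $W$ be the set of $i$ such that $dx_i$ has a nonzero coefficient in some element of $E$. If two distinct vertices $i,j\in W$ were nonadjacent, the separation with $A=\{i\}$ and $B=\{j\}$ would violate \eqref{eq:side}. So $W$ is a clique, and $\kappa\le|W|\le r=r_M\le\kappa$.
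\end{proof}

A \emph{tree decomposition} is a family of \emph{bags} $W_i\subset V$ indexed by the nodes of a tree. Every edge of $\G$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree.

\begin{lemma}\label{lem:bag}
If $\cP_\beta(M,\G,R)$ is nonempty, then every tree decomposition has a bag $W$ with $E\subset U_W$.
\end{lemma}

\begin{proof}
Deleting an edge of the tree leaves two subtrees, and the unions of their bags are the sides of a separation. Direct the edge toward a side allowed by \eqref{eq:side}. Some node has no outgoing edge. Let $W$ be its bag.

For the $j$th branch at this node, let $A_j$ be the set of vertices that occur in the branch but not in $W$. Then $E\subset U_{V\setminus A_j}$ for every $j$. The sets $A_j$ partition $V\setminus W$, and no edge joins two of them. For disjoint sets $A,B$ joined by no edge, Lemma~\ref{lem:local}(a) says that $U_{V\setminus A}\cap U_{V\setminus B}=U_{V\setminus(A\cup B)}$. Applying this repeatedly gives $E\subset U_W$.
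\end{proof}

\begin{lemma}\label{lem:mi}
Let $A,B\subset V$ be disjoint. If $X_A$ and $X_B$ have finite mutual information under $P_{M,f}$, then $U_A\cap U_B=0$ at every point of $M^\circ$.
\end{lemma}

\begin{proof}
Suppose not. On some nonempty semialgebraic open set $U\subset M^\circ$, the projections to $A$ and $B$ have constant ranks $a$ and $b$, and the projection to $A\cup B$ has rank less than $a+b$.

Up to a null set, $M$ is a finite union of $k$-dimensional semialgebraic strata on which the projections have constant rank. Let $Y_A$ be the union of the projections to $A$ of the strata on which this projection has rank less than $a$. Then $\dim Y_A<a$. The law of $X_A$ gives no mass to a semialgebraic set of dimension less than $a$ that is disjoint from $Y_A$. Define $Y_B$ in the same way, and put
\[
 Z=\{(x_A,x_B):x\in U,\ x_A\notin Y_A,\ x_B\notin Y_B\}.
\]
The preimages of $Y_A$ and $Y_B$ in $U$ are null, so $Z$ has positive probability under the joint law.

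On the other hand, $\dim Z<a+b$. The points $x_A$ whose fiber in $Z$ has dimension at least $b$ therefore form a set of dimension less than $a$. By Fubini's theorem, $Z$ is null under the product of the marginals. The mutual information is then infinite, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:images}]
The bands of $t+1$ consecutive columns form a tree decomposition, and so do the bands of $t+1$ consecutive rows. By Lemma~\ref{lem:bag}, there are a column band $W$ and a row band $W'$ with $E\subset U_W\cap U_{W'}$.

Split $W'$ into the patch $W_1$ of pixels within $g$ columns of $W$ and the remainder $W_2$. By Lemma~\ref{lem:mi}, $E\cap U_{W_2}\subset U_W\cap U_{W_2}=0$. Both $E$ and $U_{W_2}$ lie in $U_{W'}=U_{W_1}+U_{W_2}$. Hence
\[
 \kappa=\dim E\le\dim U_{W'}-\dim U_{W_2}\le\dim U_{W_1}\le s .
\]
The rate follows from Theorem~\ref{thm:upper}.
\end{proof}

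\begin{lemma}\label{lem:threads}
Let $V_1,\dots,V_m$ be disjoint connected vertex sets, any two of which are joined by an edge. Let $M$ consist of the vectors that equal $z_a$ on $V_a$ for each $a$ and $0$ elsewhere, where $z\in[0,1]^m$. Then every distribution on $M$ is Markov to $\G$, and $\kappa=m$.
\end{lemma}

\begin{proof}
Fix a separation. A set $V_a$ that misses $S$ lies in $A$ or in $B$, because it is connected. Any two such sets are adjacent, so they all lie in the same part, say $A$. Every $V_a$ that meets $B$ then meets $S$. Thus $x_B$ is a function of $x_S$, which gives the conditional independence. Also $z$ is a function of $x_{A\cup S}$. So $z$ is indivisible and $\kappa=k=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
The first claim follows from Lemma~\ref{lem:bag}. A chordal graph has a tree decomposition whose bags are cliques, which gives the second claim. If $\G$ is not chordal, cut an induced cycle of length at least four into three arcs, and apply Lemma~\ref{lem:threads}. Then $\kappa=3$. A clique contains at most two vertices of the cycle, so $r_M\le2$.
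\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tartan}]
The pixels that carry $z_a$ form the set
\[
 V_a=\{(a,j):a+j\text{ even}\}\cup\{(i,a):i+a\text{ odd}\}.
\]
Each of the two parts is connected by steps of length two, and the pixel $(a,a)$ is adjacent to a pixel $(a\pm1,a)$. So $V_a$ is connected.

Let $a\ne b$. If $a+b$ is even, then $(a,b)\in V_a$ is adjacent to a pixel $(a\pm1,b)\in V_b$. If $a+b$ is odd, then $(a,b)\in V_b$ is adjacent to a pixel $(a,b\pm1)\in V_a$. Lemma~\ref{lem:threads} gives the Markov property and $\kappa=m=\sqrt d$. A clique meets at most $t+1$ rows and $t+1$ columns, so $r_M\le2(t+1)$. Since $M$ is convex, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the rate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nofactor}]
The construction is a real-valued analogue of the triangular color code of \citet{bombin}. Triangulate the grid by adding the same diagonal to each square. Let $\Gamma_1$ be the left column, $\Gamma_2$ the bottom row, and $\Gamma_3$ the union of the top row and the right column.

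Consider real functions $h_1,h_2,h_3$ on the pixels such that $h_1+h_2+h_3=0$ and each $h_j$ takes a constant value $c_j$ on $\Gamma_j$. At a pixel $v$, record $h_j(v')-h_j(v)$ for $j=1,2$ and the six neighbors $v'$ of $v$ in the triangulation. Record $0$ for a missing neighbor. Let $Z$ be the linear space of the resulting images. After translating the cube so that its center is the origin, let $M$ be its intersection with $Z$.

Put $F=c_1+c_2+c_3$. For any pixel $v$ we have $F=\sum_j(c_j-h_j(v))$, and the $j$th term is a sum of differences along a path from $v$ to $\Gamma_j$. So $F$ is a linear function on $Z$. It can be read from any set of pixels that is connected in the triangulation and meets all three $\Gamma_j$. We take $f=F^3$, with $F$ extended linearly to $\R^d$.

\emph{The Markov property.} The space $Z$ is defined by four kinds of linear equations. Missing entries vanish, reversing an edge changes the sign, sums around triangles vanish, and the differences of $h_j$ along $\Gamma_j$ vanish. Each equation involves a single clique, and hence a single side of any given separation. So $Z$ has a linear parametrization
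\[
 x_A=\Lambda_Ax_S+u_A,\qquad x_B=\Lambda_Bx_S+u_B,
\]
in which $(x_S,u_A,u_B)$ ranges over a product of three linear spaces. The indicator of the cube is a product over coordinates. The uniform distribution on $M$ is therefore Markov.

Now color $A\cup S$ black and $B$ white. We claim that some monochromatic component meets all three $\Gamma_j$. This is the classical fact that the game of Y has no draw. If the claim fails, label each pixel by the least $j$ such that its component misses $\Gamma_j$. The label $j$ does not occur on $\Gamma_j$, so Sperner's lemma gives a triangle with three different labels. But two of its vertices have the same color, and hence the same label, a contradiction. Thus $F$ is a function of one side of the separation, and $P_{M,f}$ is Markov by tilting.

\emph{The gap.} Let $W$ be a band of two columns, and let $W'$ be the set of pixels more than two columns away from it. Given a triple $(h_j)$, keep its values within one column of $W$, and replace them by $(-c_2-c_3,c_2,c_3)$ elsewhere. The new triple satisfies the constraints. Its image agrees with the old one on $W$ and vanishes on $W'$. So the projection of $Z$ to $W\cup W'$ is the product of its projections to $W$ and to $W'$. On these three spaces, the corresponding marginals have bounded densities with compact support. Their differential entropies are finite, and so is the mutual information.

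\emph{No factorization.} Fix $j$, and let $h_j$ be the indicator of $\Gamma_j$. At each $v\in\Gamma_j$, choose $i$ with $v\notin\Gamma_i$ and put $h_i(v)=-1$. Set all other values to zero. This gives a vector $e_j\in Z$ with $F(e_j)=1$, supported within distance one of $\Gamma_j$.

No $(m-3)\times(m-3)$ patch meets all three supports. The mixed third difference with small steps $\epsilon e_1,\epsilon e_2,\epsilon e_3$ therefore kills every function of such a patch. Applied to $F^3$, it gives $6\epsilon^3\ne0$. So $f$ is not a sum of such functions, even almost everywhere on $M$.
\end{proof}

\section{Lower Bound for MRF Rates on Manifolds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first find $M'$ and a smooth map $F:\R^d\to\R^\kappa$ with two properties. The restriction of $F$ to $M'$ has rank $\kappa$ at some point of $(M')^\circ$. For every separation, $F$ is a function of one side on all of $M'$.

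If $\kappa=r_M$, take $M'=M$ and let $F$ consist of $\kappa$ coordinates of a clique whose differentials are independent at some point. If $M$ is convex, its tangent space is constant. Take $M'=M$, and let $F$ be a linear map whose components restrict to a basis of the space $E$ in \eqref{eq:side}.

In general, take an indivisible feature $F$ of dimension $\kappa$ on an open set $U$, and let $Q$ be a small open box around a point of $U$. Then $M'=\overline{M\cap Q}$ lies in $U$, and $F|_{M'}$ extends smoothly to $\R^d$. The set $M'$ is a semialgebraic manifold, and $M'\setminus Q$ has dimension less than $k$. Every nonempty open subset of $M'$ contains a nonempty open subset of $M^\circ$, so $\kappa(M',\G)=\kappa$. Conditioning on $Q$ shows that $\cP_\beta(M',\G,R')$ is nonempty.

In each case, take a Markov distribution $P_0=P_{M',f_0}$ with $\|f_0\|_\beta\le R'$. Let $\mu$ be the law of $F(X)$ under $P_0$. Since $F$ is a submersion at some point, $\mu$ dominates a positive multiple of Lebesgue measure on some cube in $\R^\kappa$. Divide this cube into cells of side $h\le1$. At least half of the cells have $\mu$-mass at most $Ch^\kappa$, and we keep only those.

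In the $i$th cell, place two disjoint copies $\psi_i'$ and $\psi_i''$ of a fixed smooth nonnegative bump, dilated by $h$. Both have $\mu$-integral of exact order $h^\kappa$. So $\psi_i=\psi_i'-\lambda_i\psi_i''$ has $\mu$-integral zero for some $\lambda_i\in[1/C,C]$. For a vector $\sigma$ of signs, define the probability measure
\[
 dP_\sigma=\Big(1+\delta h^\beta\sum_i\sigma_i\,\psi_i\circ F\Big)\,dP_0 .
\]
The function $\delta h^\beta\sum_i\sigma_i\psi_i$ has H\"older norm $O(\delta)$, uniformly in $h$ and $\sigma$. For a small constant $\delta$, the factor in parentheses is therefore positive, and its logarithm has H\"older norm at most $R-R'$. For every separation, this factor is a function of one side, and that function is continuous because $M'$ is compact. By tilting, $P_\sigma\in\cP_\beta(M',\G,R)$.

Changing one sign changes $P_\sigma$ only on the preimage of one cell. The change is at least $ch^{\beta+\kappa}$ in $\|\cdot\|_1$ and at most $Ch^{2\beta+\kappa}$ in squared Hellinger distance. The preimages are disjoint, and there are at least $ch^{-\kappa}$ of them. Take $h$ of order $n^{-1/(2\beta+\kappa)}$, with a small constant. Assouad's lemma \citep[Chapter 2]{tsybakov} bounds the minimax risk below by $ch^{-\kappa}h^{\beta+\kappa}$, which is of order $n^{-\beta/(2\beta+\kappa)}$.
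\end{proof}

\end{document}
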